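# Between Sure and Almost-Sure Winning for Stochastic Parity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite turn-based stochastic games with several parity conditions, each to be won with its own degree of certainty. Let the random moves be generated by throwing a die in every round. A condition is won *$d$-surely*, for $d\in[0,1]$, if the sequences of throws that violate it have $d$-dimensional Hausdorff measure zero. The case $d=0$ is sure winning and the case $d=1$ is almost-sure winning. Chatterjee and Piterman showed that combining these two endpoints is coNP-complete, with finite as well as with infinite memory.

We solve all conjunctions over the whole interval, for pure strategies. In the complexity results, each dimension is specified by a rational growth rate and numbers are written in binary. We prove that (a) the games are determined and deciding the winner is coNP-complete; (b) deciding whether finite memory suffices is PSPACE-complete, already for Markov decision processes, when the number of dimensions is unbounded; and (c) finite-memory strategies meet given strict bounds on the Hausdorff dimensions exactly when arbitrary strategies meet the same bounds on the packing dimensions. The coNP bound persists when a limit-sure condition is added.

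## 1 Introduction

**Stochastic games and parity conditions.** A turn-based stochastic game describes a controller (Player 0), a hostile environment (Player 1), and random events. Without Player 1 it is a Markov decision process (MDP). Requirements on infinite plays are usually given as parity conditions, to which all $\omega$-regular requirements reduce.

**Qualitative winning criteria.** A condition is won surely if no play violates it, and almost-surely if the violating plays have probability zero. The first criterion places no trust in the probabilistic model and is often unattainable. The second does not say how large the exceptional set is, or how far the random events may deviate from the model before the guarantee fails.

Hausdorff measure gives a scale between the two. Generate the random moves with a $b$-sided die, and say that a condition is won *$d$-surely* if the violating sequences of throws have $d$-dimensional Hausdorff measure zero. For $d=0$ this is sure winning, and for $d=1$ it is almost-sure winning. The scale also measures robustness. We show that $d$-sure winning is possible exactly when Player 0 can win with probability 1 against adversarially biased random events, as long as their log-likelihood ratio to the model grows by at most $(1-d)\log b$ per round, up to an additive constant.

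**Combination of multiple conditions.** Beyond worst-case synthesis [6] asks for one controller that meets a critical requirement in any environment and a further requirement in the modelled one. The natural general form is a list of parity conditions $\alpha_1,\dots,\alpha_k$ with dimensions $d_1,\dots,d_k$, to be won by a single strategy. We call this a *graded condition*. A winning controller is not told how wrong the model is, and it keeps each guarantee up to the corresponding amount of error.

**Previous results and open questions.** Berthon, Randour and Raskin [5] solved the combination of a sure and an almost-sure parity condition in MDPs, where infinite memory may be needed. Chatterjee and Piterman [11] proved that the corresponding games are determined, and coNP-complete with both finite and infinite memory. Doyen and Guha [14] gave a recursive algorithm and constructed winning strategies.

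These results raise three questions. Are combinations decidable between the endpoints, where the answer depends on the numerical probabilities and not just on the graph? Do finite and infinite memory always have the same complexity? And what exactly is lost by restricting to finite memory?

**Our results.** We answer these questions for finite turn-based games and pure strategies. Algorithms receive the dimension $d_i$ as the rational number $b^{1-d_i}$, and all numbers are in binary.

1. Graded games are determined, and deciding whether Player 0 wins is coNP-complete (Theorems 4.1 and 4.7). The entire set of achievable dimension vectors is computable (Corollary 4.8).
2. Deciding whether she wins with finite memory is PSPACE-complete (Theorem 4.9). Hardness holds for MDPs and uses an unbounded number of distinct dimensions (Theorem 3.2). Thus the agreement of the two complexities in [11] does not extend to the whole scale, unless coNP = PSPACE.
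3. A finite-memory strategy meets given strict bounds on the Hausdorff dimensions of the violating sets iff some strategy meets the same bounds on their packing dimensions (Theorem 4.12).
4. With unrestricted memory, the problem remains coNP-complete when a limit-sure parity condition is added (Theorem 5.1).

| Dimensions | Finite memory | Infinite memory |
|---|---|---|
| $d_1=0,\ d_2=1$ | coNP-complete [11] | coNP-complete [11] |
| $d_1,\dots,d_k\in[0,1]$ | **PSPACE-complete, already for MDPs** | **coNP-complete** |

*Table 1. Conjunctions of parity conditions in stochastic games. Bold entries are proved here.*

**Related works.** Boolean combinations of qualitative criteria are studied in [4, 17], and optimal probabilities under sure constraints with finite memory in [21]. Carayol and Serre [7] measure the set of lost plays by cardinality and by category. Staiger [20] studies the Hausdorff dimension of $\omega$-languages. Entropy games [2, 1] optimize the growth rate of the set of all plays, without parity conditions. We take the use of nonlinear eigenvectors from them.

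Several other tools are adapted from earlier work. Characterizations of Hausdorff and packing dimension by betting are due to Lutz [19] and Athreya et al. [3], and related games appear in [12]. Our decompositions follow Zielonka [22]. The alternation of saving and spending comes from energy parity games [9]. The lower bound builds on the encoding of quantified Boolean formulas by Hunter and Dawar [18].

## 2 Background

**Games.** A game is $G=(V,(V_0,V_1,V_p),E,\kappa)$. The finite set $V$ of configurations is partitioned into those of Player 0, those of Player 1, and probabilistic ones. Each configuration has an outgoing edge in $E$. For $v\in V_p$, $\kappa(v,\cdot)$ is a rational distribution whose support is the set of successors of $v$. On all other edges we put $\kappa=1$. The game is an MDP if $V_1=\emptyset$.

Plays are infinite paths and histories are finite paths. A history $h$ has $|h|$ edges, and $\kappa(h)$ is the product of their $\kappa$-values. For a play $\rho$, we write $\rho_n$ for its prefix with $n$ edges and $\mathrm{Inf}(\rho)$ for the set of edges it takes infinitely often. A play satisfies the parity condition $\alpha:V\to\mathbb N$ if the least priority seen infinitely often is even.

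Strategies, written $\sigma$ for Player 0 and $\pi$ for Player 1, are pure throughout. A strategy has finite memory if a deterministic finite automaton computes it. Its *product* with the game is the finite graph of reachable pairs of a configuration and a memory state, which we call *nodes*. Each node of Player 0 has a single edge.

**Dimension.** Fix an integer $b\ge2$, part of the input, such that all $b\kappa(v,w)$ are integers. Let $B$ be a set of $b$ faces. At each $v\in V_p$, assign $b\kappa(v,w)$ faces to the successor $w$. The die is thrown in every round, and the throw is used if the current configuration is probabilistic. An initial configuration and two strategies thus map each $x\in B^\omega$ to a play.

A set $X\subseteq B^\omega$ is *$d$-null* if, for every $\varepsilon>0$, it is contained in a union of cylinders $u_jB^\omega$ with $\sum_j b^{-d|u_j|}<\varepsilon$. Equivalently, its $d$-dimensional Hausdorff measure is zero. The only $0$-null set is $\emptyset$, and the $1$-null sets are those of probability zero.

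The Hausdorff dimension $\dim_H X$ is the infimum of the $d$ for which $X$ is $d$-null. The packing dimension $\dim_P X\ge \dim_H X$ is the infimum of the $d$ for which $X$ is a countable union of sets that each have $O(b^{dn})$ prefixes of length $n$. By convention, both dimensions of $\emptyset$ are $-\infty$.

**Graded conditions.** A graded condition is a list $(\alpha_i,d_i)_{i\le k}$ of parity conditions and numbers in $[0,1]$. Let $\mathrm{Bad}_i(v,\sigma,\pi)\subseteq B^\omega$ consist of the sequences whose play violates $\alpha_i$. The strategy $\sigma$ *wins* from $v$ if $\mathrm{Bad}_i(v,\sigma,\pi)$ is $d_i$-null for all $i$ and $\pi$.

The *level* of condition $i$ is $\lambda_i=b^{1-d_i}\in[1,b]$. Level $1$ is almost-sure winning and level $b$ is sure winning. Levels are rational in complexity statements and otherwise real. Put $\Lambda=\{b,\lambda_1,\dots,\lambda_k\}$. For a nonempty set $C$ of edges, with set of sources $V(C)$, define
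$$f(C)=\max\{\lambda_i : \min\alpha_i(V(C))\text{ is odd}\},\qquad \max\emptyset=0 .$$
Then $f(\rho):=f(\mathrm{Inf}(\rho))$ is the highest level that $\rho$ violates.

**Arenas.** An *arena* is a possibly empty set $H\subseteq E$ all of whose edges end in $V(H)$. It may omit edges of probabilistic configurations, and probabilities are not renormalized. An *end component* of $H$ is a nonempty strongly connected subarena that contains all edges of $H$ leaving its probabilistic configurations. For $y:V(H)\to[0,\infty)$, with $w$ ranging over the successors of $v$ in $H$, put
$$F_H(y)(v)=\begin{cases}\min_w y(w)&v\in V_0,\\ \max_w y(w)&v\in V_1,\\ \sum_w\kappa(v,w)y(w)&v\in V_p.\end{cases}$$

For traps and forcing, Player 0 *controls* $V_0$ and Player 1 controls $V_1\cup V_p$. A subarena $D\subseteq H$ is a *$j$-trap* if it contains every edge of $H$ that leaves a configuration of $V(D)$ controlled by Player $j$. For $X\subseteq H$, let $H\ominus_jX$ be the largest $j$-trap in $H$ disjoint from $X$. This is the complement of the usual attractor: from any configuration of $H$ outside it, Player $j$ can force an edge of $X$ within $|V|$ moves.

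Given a strategy in $H\ominus_jX$, Player $j$ *pursues* $X$ by following that strategy while the play stays in $H\ominus_jX$, and forcing an edge of $X$ otherwise. The pursuit ends when an edge of $X$ is taken. It contains at most $|V|+1$ moves outside $H\ominus_jX$.

We use the following known results.

**Theorem 2.1.**

1. [13] In a finite game, under any strategies, $\mathrm{Inf}(\rho)$ is an end component with probability 1. If the opponent has no choices, a player can stay in any end component and take each of its edges infinitely often with probability 1.
2. [8, 16] Let the objective of Player 1 be a Rabin condition on edges, for instance the violation of one of several parity conditions. He has a memoryless strategy, and Player 0 has a finite-memory strategy, that are optimal from every configuration. If her value is positive somewhere, then it is 1 somewhere. In MDPs, values are computable in polynomial time.
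3. [10] For $V_p=\emptyset$, deciding whether Player 0 wins a conjunction of two parity conditions is coNP-hard.
4. [15, Ch. 2] Let $\mu$ be a probability measure on $B^\omega$ and $X$ a Borel set with $\mu(X)>0$. Write $\mu_n(x)$ for the measure of the cylinder of length $n$ containing $x$. If $\sup_n b^{dn}\mu_n(x)<\infty$ for all $x\in X$, then $X$ is not $d$-null. If $\limsup_n-\frac1n\log_b\mu_n(x)\ge d$ for all $x\in X$, then $\dim_PX\ge d$.

## 3 Graded MDPs

We begin with the example used in [5, 11] to separate finite from infinite memory. At $s$, Player 0 moves to $p$ or to $\mathit{reset}$. The probabilistic configuration $p$ moves to $\mathit{ok}$ or to $s$, each with probability $\frac12$. Both $\mathit{ok}$ and $\mathit{reset}$ return to $s$, and $b=2$. The set $\{\mathit{ok},\mathit{reset}\}$ must surely be visited infinitely often, and $\mathit{reset}$ must $d$-surely be visited finitely often.

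**Theorem 3.1.** In this MDP, Player 0 wins from $s$ iff $d>\frac12$.

The proof is in the Appendix. Finite memory does not suffice here even for $d=1$ [5, 11]. By Theorem 4.12, every strategy that meets the sure condition therefore violates the other one on a set of packing dimension 1.

For one sure and one almost-sure condition, the finite-memory problem for MDPs is in NP $\cap$ coNP [11]. Intermediate dimensions change this.

**Theorem 3.2.** Deciding whether Player 0 wins a graded MDP with finite memory is PSPACE-hard, even if each of the $k$ conditions has three priorities.

The Appendix gives a reduction from quantified Boolean formulas, using lemmas of Section 4. Each existential variable receives its own dimension.

## 4 Graded Parity Games

We first characterize the winner and derive the coNP bound. We then treat finite memory and relate it to packing dimension.

### 4.1 Determinacy

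We need three notions. Tests show that a set of plays is small, sources show that it is large, and refutations are finite descriptions of sources.

**Tests.** A *test* is a function $M$ from histories to $[0,\infty)$ such that, for every $h$ ending in $v$,
$$M(hw)\le M(h)\ \text{ for all successors }w\quad(v\notin V_p),\qquad \sum_w\kappa(v,w)M(hw)\le M(h)\quad(v\in V_p).$$
In particular $M(hw)\le bM(h)$. We define tests only on the histories of interest and set them to zero elsewhere.

A test *catches* $\rho$ at level $\lambda$ if $\lambda=0$ or $\sup_nM(\rho_n)/\lambda^n=\infty$. It then catches $\rho$ at all lower levels too. For $c\in\Lambda$, a set of plays is *$c$-covered* if a single test catches each of its plays $\rho$ at level $\min(c,f(\rho))$. *Covered* means $b$-covered. Player 0 *covers $(H,c)$ from $v$* if she has a strategy in $H$ whose plays in $H$ from $v$ form a $c$-covered set.

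**Sources.** A *source* $\nu$ in $H$ consists of a strategy $\pi$ of Player 1 in $H$ and, for each history ending in $V_p$, a distribution on the outgoing edges in $H$. Together with a strategy of Player 0, it defines a probability measure on plays.

Let $\nu(h)$ be the product of the probabilities that $\nu$ gives to the moves of $h$ at $V_1\cup V_p$. The *likelihood ratio* is $\ell(h)=\nu(h)/\kappa(h)$. For $\lambda>0$, a play is *$\lambda$-bounded* if $\sup_n\ell(\rho_n)/\lambda^n<\infty$.

A source can be realized by a biased die, by splitting the probability of each successor equally among its faces. Given $v$ and $\sigma$, this yields the measure $\mu$ on $B^\omega$ with
$$\mu(uB^\omega)=b^{-|u|}\,\ell(h),\qquad h\text{ the history generated by }u,\sigma,\pi. \tag{1}$$

**Refutations.** Fix an arena $D$, a number $\lambda\ge0$ and a function $y:V(D)\to(0,\infty)$. The *ratio* of an edge $e=(v,w)\in D$ is
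$$r(e)=\lambda\frac{y(w)}{y(v)}\quad(v\notin V_p),\qquad r(e)=\lambda\frac{F_D(y)(v)}{y(v)}\quad(v\in V_p).$$
The edge is *low*, *tight* or *high* according as $r(e)<1$, $r(e)=1$ or $r(e)>1$.

At $v\in V_p$, the numbers $\kappa_y(v,w)=\kappa(v,w)y(w)/F_D(y)(v)$ form a distribution on the edges in $D$. Let $L_y(h)$ be the product of $\kappa_y/\kappa$ over the probabilistic moves of $h$. It is a test, and it is also the likelihood ratio of a source that uses $\kappa_y$. For $\lambda>0$ and $h=v_0\dots v_n$ in $D$, telescoping gives
$$\frac{L_y(h)}{\lambda^n}=\frac{y(v_n)}{y(v_0)}\prod_{t<n}\frac1{r(v_t,v_{t+1})}. \tag{2}$$

For a memoryless strategy $\pi$ in $D$, let $D_\pi$ be $D$ with only the edges of $\pi$ kept at $V_1$. The pair $(y,\pi)$ is a *$\lambda$-witness* for $D$ if $D_\pi$ has no low edge, and every end component $C$ of $D_\pi$ consisting of tight edges has $f(C)\ge\lambda$.

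For $c\in\Lambda$, we define inductively when $(H,c)$ is *refutable*. This holds if $H=\emptyset$. It also holds if there are a nonempty $0$-trap $D$ in $H$, an index $i$, an edge $e\in D$, and a level $\lambda\in\Lambda$ with $\lambda\le\min(c,\lambda_i)$, such that:

- (R1) the least $\alpha_i$-priority in $V(D)$ is odd, and $e$ leaves a configuration with this priority;
- (R2) $D$ has a $\lambda$-witness;
- (R3) $(D\ominus_1\{e\},\lambda)$ and $(H\ominus_1D,c)$ are refutable.

**Theorem 4.1.** For a configuration $v$ of a graded game, the following are equivalent.

1. Player 0 wins from $v$.
2. Player 0 covers $(E,b)$ from $v$.
3. Player 0 has a strategy from $v$ such that, under every source and for every $i$, the $\lambda_i$-bounded plays that violate $\alpha_i$ have probability 0.
4. There is no $0$-trap $H$ in $E$ with $v\in V(H)$ and $(H,b)$ refutable.

If these fail, then Player 1 has a single strategy $\pi$ such that, for every $\sigma$, some $\mathrm{Bad}_i(v,\sigma,\pi)$ is not $d_i$-null.

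Item 3 is the robustness property described in the introduction. We derive the theorem from five lemmas, which are proved in the Appendix.

**Lemma 4.2.**

- (a) A countable union of $c$-covered sets is $c$-covered. So is the set of plays that share a suffix with some play of a $c$-covered set.
- (b) If $D$ is a $1$-trap in $H$ and Player 0 covers $(D,c)$ from $v$, then she covers $(H,c)$ from $v$.
- (c) The configurations of $H$ from which she does not cover $(H,c)$ are those of a $0$-trap $D$ in $H$, and she covers $(D,c)$ from no configuration.
- (d) Every finite game has a test $Q$ with initial value 1 that is unbounded on each play $\rho$ for which $\mathrm{Inf}(\rho)$ is not an end component.

**Lemma 4.3.**

- (a) A strategy whose plays in $G$ form a covered set is winning.
- (b) Suppose the plays of $\sigma$ in $H$ form a covered set. Under $\sigma$ and any source in $H$, the event that $f(\rho)>0$ and $\rho$ is $f(\rho)$-bounded has probability 0.

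**Lemma 4.4.** If $(H,c)$ is refutable, then there are a source in $H$ and a constant $K$ with $\ell(h)\le Kc^{|h|}$ for all $h$, and with the following property. From every configuration of $H$ and against every strategy in $H$, with probability 1, $f(\rho)>0$ and $\rho$ is $f(\rho)$-bounded.

The source lowers its likelihood ratio relative to $\lambda^n$ by following the witness. It spends what it has saved on forcing the edge $e$.

**Lemma 4.5.** Let $\lambda\in\Lambda$. If Player 0 covers $(D,\lambda)$ from no configuration, then $D$ has a $\lambda$-witness.

This is the main step. The function $y$ measures the initial capital that Player 0 needs in a betting game.

**Lemma 4.6.** Let $c\in\Lambda$. If Player 0 covers $(H,c)$ from no configuration, then $(H,c)$ is refutable.

*Proof of Theorem 4.1.* Lemma 4.3(a) gives $2\Rightarrow1$. A $\lambda_i$-bounded play that violates $\alpha_i$ has $f(\rho)\ge\lambda_i$ and is $f(\rho)$-bounded, so Lemma 4.3(b) gives $2\Rightarrow3$. Lemmas 4.2(c) and 4.6 give $4\Rightarrow2$.

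Suppose that 4 fails. Take the source of Lemma 4.4 and let $\pi$ be its strategy. Player 0 cannot leave $H$. Hence for every $\sigma$ there is an $i$ such that the $\lambda_i$-bounded plays violating $\alpha_i$ have positive probability, and 3 fails. By (1), the corresponding sequences of throws satisfy $\sup_nb^{d_in}\mu_n(x)<\infty$. By Theorem 2.1(4), $\mathrm{Bad}_i(v,\sigma,\pi)$ is not $d_i$-null. So 1 fails, and $\pi$ does not depend on $\sigma$. ∎

### 4.2 General Winning

**Theorem 4.7.** Deciding whether Player 0 wins a graded game is coNP-complete.

*Proof.* We check the negation of item 4 of Theorem 4.1 in NP. The two arenas in (R3) are disjoint and both omit $e$. A derivation of refutability therefore has at most $|E|$ steps with nonempty arena. Guess $H$ and, for each step, $D,i,e,\lambda,\pi$ and a set $X\subseteq D_\pi$. To verify (R2), check two conditions.

- Some $y>0$ makes no edge of $D_\pi$ low and every edge of $X$ high. This is a system of weak and strict linear inequalities.
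- No end component of $D_\pi$ disjoint from $X$ satisfies all $\alpha_j$ with $\lambda_j\ge\lambda$. To check this, compute the maximal end components disjoint from $X$ and reject if one satisfies all these conditions. Otherwise delete from each the configurations of least priority for a condition it violates, and repeat.

Both checks take polynomial time and together imply (R2). For a witness they succeed with $X$ the set of its high edges.

If $V_p=\emptyset$, each set $\mathrm{Bad}_i$ is $\emptyset$ or $B^\omega$. Hardness thus follows from Theorem 2.1(3), for any two dimensions. ∎

**Corollary 4.8.** The set of $(\lambda_1,\dots,\lambda_k)\in[1,b]^k$ for which Player 0 wins from $v$ is semialgebraic, and a description of it is computable.

*Proof.* There are finitely many guesses in the preceding proof if each $\lambda$ is named by its index in $\Lambda$. The validity of a guess is a Boolean combination of polynomial inequalities in the levels and the functions $y$. Eliminate the latter by quantifier elimination over the reals. ∎

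### 4.3 Winning with Finite Memory

**Theorem 4.9.** Deciding whether Player 0 wins a graded game with finite memory is PSPACE-complete.

The theorem rests on two lemmas, proved in the Appendix. The first applies to the product of a game with a strategy.

**Lemma 4.10.**

- (a) The plays of a winning finite-memory strategy form a covered set.
- (b) Let $C$ be a nonempty strongly connected arena in which each configuration of Player 0 has one edge. There are $y>0$ and $\theta(C)>0$ with $F_C(y)=\theta(C)y$.
- (c) If in addition the plays of $C$ form a covered set, then $f(C)\theta(C)\le1$, and no positive function makes all edges of $C$ tight for $\lambda=f(C)$.

For the recursion we need a stronger inductive property than winning. Let $H\subseteq A$ be arenas and $c\in\Lambda\cup\{0\}$. An *$A$-history* of a strategy in $H$ is one of its histories in $H$, possibly followed by one edge of $A$ out of a probabilistic configuration. Player 0 *secures* $(H,A,c)$ if from every configuration of $H$ she has a finite-memory strategy in $H$ such that

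- its plays in $H$ form a covered set, and
- some test satisfies $M(h)\ge c^{|h|}$ on all its $A$-histories.

The extra edge ensures that the test keeps its value when chance takes the play out of $H$. For $c=0$ the second requirement is trivial. The empty arena is always secured.

**Lemma 4.11.** Let $H\neq\emptyset$. Player 0 secures $(H,A,c)$ iff there are a nonempty $1$-trap $D$ in $H$ and a function $z:V(D)\to(0,\infty)$ satisfying (S1)–(S3) below. Here $(A',\lambda)=(A,c)$ if $f(D)\le c$, and $(A',\lambda)=(D,f(D))$ otherwise. Ratios are taken in $D$ with respect to $\lambda$ and $z$.

- (S1) $\lambda F_D(z)\le z$, strictly at each probabilistic configuration that has an edge in $A'\setminus D$.
- (S2) She secures $(H\ominus_0D,A,c)$, and she secures $(D\ominus_0\{e\},A',\lambda)$ for every $e\in D$.
- (S3) If all edges of $D$ are tight, then $f(D)<\lambda$. Otherwise she secures $(T,T,0)$, where $T=D'\ominus_0\{\text{low edges}\}$ and $D'$ is $D$ without its high edges.

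By (S1), $D'$ is an arena that omits only edges of Player 0. The arena $T$ consists of tight edges, so it is a proper subset of $D$ whenever it is used.

*Proof of Theorem 4.9.* Player 0 wins from $v$ with finite memory iff $v$ lies in a $1$-trap $H$ of $E$ such that she secures $(H,H,0)$. Sufficiency is Lemma 4.3(a). For necessity, let $H$ be the set of edges used by a winning finite-memory strategy, and apply Lemmas 4.10(a) and 4.2(a).

Evaluate Lemma 4.11 recursively. Enumerate $D$ and all classifications of its edges as low, tight or high. Linear programming decides whether some $z>0$ realizes a classification, and (S1)–(S3) depend on $z$ only through it. Each recursive call has a smaller first argument, so the depth is at most $|E|$ and polynomial space suffices. Hardness is Theorem 3.2. ∎

### 4.4 Finite Memory and Packing Dimension

**Theorem 4.12.** For a configuration $v$ and $d_1,\dots,d_k\in[0,1]$, the following are equivalent.

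1. Some finite-memory strategy $\sigma$ has $\sup_\pi\dim_H\mathrm{Bad}_i(v,\sigma,\pi)<d_i$ for all $i$.
2. Some strategy $\sigma$ has $\sup_\pi\dim_P\mathrm{Bad}_i(v,\sigma,\pi)<d_i$ for all $i$.

Sure conditions are included, since only the empty set has dimension below $0$.

Given a source, put $g(\rho)=\liminf_n\ell(\rho_n)^{1/n}$. Call a strategy in $H$ *$c$-uniform* if there is $\eta>1$ such that, under every source in $H$, we have $g(\rho)\ge\eta\max(c,f(\rho))$ with probability 1.

**Lemma 4.13.** Let $c\in\Lambda\cup\{0\}$. If Player 0 has a $c$-uniform strategy in $H$ from every configuration of $H$, then she secures $(H,A,c)$ for every arena $A\supseteq H$.

The proof, in the Appendix, finds a part of an arbitrary strategy that behaves like a bottom component of a finite product.

*Proof of Theorem 4.12.* $1\Rightarrow2$. We show that the same strategy works. If $d_i=0$, then $\mathrm{Bad}_i$ is always empty. Otherwise choose $0\le d<d_i$ such that $\mathrm{Bad}_i$ is $d$-null for every $\pi$, and apply Lemma 4.10 to the single condition $(\alpha_i,d)$.

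Every violating play eventually stays in a strongly connected arena $C$ of the product that violates $\alpha_i$, and $\theta(C)\le b^{d-1}$. After a fixed history and under any $\pi$, the probability of staying in $C$ for $n$ more moves is at most $\max F_C^n(\mathbf 1)=O(\theta(C)^n)$. The sequences of throws that stay forever thus have $O(b^{dn})$ prefixes of length $n$. There are countably many histories, so $\dim_P\mathrm{Bad}_i\le d$.

$2\Rightarrow1$. If $d_i=0$, put $d_i'=0$. Otherwise let $s_i=\max(0,\sup_\pi\dim_P\mathrm{Bad}_i)$ and choose $d_i'$ with $s_i<d_i'<d_i$. Consider the graded condition $(\alpha_i,d_i')_i$, with levels $\lambda_i'$.

Conditions with $d_i=0$ are never violated. For the others, (1) gives $\limsup_n-\frac1n\log_b\mu_n=1-\log_bg$ under any source. By Theorem 2.1(4), almost every play violating $\alpha_i$ therefore has
$$g\ge b^{1-s_i}=b^{d_i'-s_i}\lambda_i'.$$
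So $\sigma$ is $0$-uniform. Its continuations after its histories are also $0$-uniform, because a source can force any such history without changing $g$.

Let $H$ be the $1$-trap of edges used by $\sigma$. By Lemma 4.13, Player 0 secures $(H,H,0)$. She therefore wins $(\alpha_i,d_i')_i$ with finite memory, which gives item 1. ∎

## 5 Graded-Limit-Sure Parity Games

We now add a parity condition $\beta$ whose probability is to be maximized, with unrestricted memory. Let $W$ be the set of configurations from which Player 0 wins the graded condition. Every continuation of a winning strategy is winning. Hence winning strategies stay in $W$, and the edges inside $W$ form a $1$-trap, which is a game $G_W$. For $v\in W$ put
$$\mathrm{opt}(v)=\sup_{\sigma\text{ winning from }v}\ \inf_\pi\ \Pr\nolimits_v^{\sigma,\pi}(\beta).$$
The condition $\beta$ is won limit-surely if $\mathrm{opt}(v)=1$.

**Theorem 5.1.** For $v\in W$, $\mathrm{opt}(v)$ is the value of $\beta\wedge\alpha_1\wedge\dots\wedge\alpha_k$ at $v$ in $G_W$. Given a rational $t$, deciding whether $v\in W$ and $\mathrm{opt}(v)\ge t$ is coNP-complete, also for $t=1$.

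*Proof.* Call this value $a$. A winning strategy stays in $G_W$ and satisfies each $\alpha_i$ with probability 1, so $\mathrm{opt}(v)\le a$.

Conversely, take an optimal finite-memory strategy for the conjunction in $G_W$, and the test $Q$ of Lemma 4.2(d) for its product. Follow the strategy until $Q>1/\varepsilon$ or the current node lies in an end component that violates the conjunction. Then switch permanently to a strategy that covers $(E,b)$.

A play without a switch satisfies all conditions. So the plays form a covered set, and the strategy wins. Since $Q$ is a nonnegative supermartingale, the first kind of switch has probability at most $\varepsilon$. The second has probability at most $1-a$, because Player 1 could stay in that end component against the optimal strategy. Thus $\mathrm{opt}(v)\ge a-\varepsilon$.

To verify a negative instance, guess a $0$-trap $H$ and check that $(H,b)$ is refutable, as in Theorem 4.7. The game $E\ominus_1H$ contains $G_W$ as a $1$-trap, and equals it when $V(H)=V\setminus W$. Accept if $v$ is outside this game, or if a guessed memoryless strategy of Player 1 holds the value of the conjunction below $t$ in it. By Theorem 2.1(2), this is an NP procedure. Hardness follows from Theorem 4.7 with trivial $\beta$. ∎

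## 6 Conclusions

Sure and almost-sure winning are the ends of one scale, and conjunctions of parity conditions over the whole scale remain coNP-complete. The restriction to finite memory raises the complexity to PSPACE, and its effect on the achievable dimensions is the passage from Hausdorff to packing dimension.

We leave open the complexity of the finite-memory problem for a fixed number of distinct dimensions, the attainment of the supremum in Theorem 5.1, and Boolean combinations of graded conditions.

## A Appendix

### A.1 Proofs from Section 3

**Proof of Theorem 3.1.** Let $d>\frac12$. Player 0 plays in blocks. In a block starting at time $n$, she tries $p$ until $\mathit{ok}$ is reached or $m_n=(n+1)^2$ attempts have failed. In the latter case she moves to $\mathit{reset}$. This meets the sure condition.

The failure of a block starting at time $n$ is contained in $2^{n+m_n}$ cylinders of length $n+2m_n$. A violating sequence lies in such cylinders for infinitely many $n$. Since $\sum_n2^{n+m_n-d(n+2m_n)}<\infty$, the violating set is $d$-null.

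Conversely, number the rounds from $0$. Let $X$ consist of the sequences that show, in every odd round, the face leading from $p$ to $s$. Their plays never reach $\mathit{ok}$, so a strategy meeting the sure condition resets infinitely often on them. The uniform measure on $X$ gives cylinders of length $n$ mass at most $2^{-n/2}$. By Theorem 2.1(4), $X$ is not $d$-null for $d\le\frac12$. ∎

**Proof of Theorem 3.2.** Take a quantified Boolean formula with variables $x_1,\dots,x_q$, quantified in this order, and a matrix in conjunctive normal form with $m$ nonempty clauses. Put $a_j=2\cdot4^j$ and $b=4ma_q^2$.

The MDP has an initial configuration $s$, one configuration for each clause and each literal, and an absorbing sink.

- From $s$, each clause is reached with probability $1/b$.
- At a clause, Player 0 chooses one of its literals.
- From a literal, $s$ is reached with probability $1/b$.
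- If $x_j$ is existential, $\neg x_j$ also has a self-loop of probability $4^{-j}$.
- All remaining probability leads to the sink.

Each condition is given by a literal $t$ and a set $X$ of literals. It is violated iff $t$ is visited infinitely often and $X$ finitely often. Priorities $0$ on $X$, $1$ on $t$ and $2$ elsewhere express this. Let $X_j$ be the set of literals of $x_1,\dots,x_{j-1}$.

- For universal $x_j$ and each of its literals $t$, take $X=X_j\cup\{\neg t\}$, at level $b$.
- For existential $x_j$, take $t=x_j$ and $X=X_j$, at level $a_j$.

A play that visits $s$ finitely often violates nothing. For any other play, let $j$ be the least index such that a literal of $x_j$ recurs. Only the conditions of $x_j$ can be violated.

*Suppose the formula is true.* Player 0 stores values for the universal variables and computes the existential ones by Skolem functions. At each clause she chooses a true literal. If its variable is universal, she flips the stored value. This uses finite memory.

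If $x_j$ is universal, both its literals recur and nothing is violated. If $x_j$ is existential, the earlier universal variables stabilize, so exactly one literal of $x_j$ recurs. A violating play therefore has level $a_j$ and eventually avoids $X_j$, $\neg x_j$ and the sink.

On the remaining configurations put $z=2a_j$ at clauses and $z=1$ elsewhere, and let $\lambda=\frac32a_j$. The inequalities
$$\lambda\cdot\frac mb\cdot2a_j\le1,\qquad\lambda\le2a_j,\qquad\lambda\Big(4^{-j-1}+\frac1b\Big)\le1$$
hold. They show, at $s$, at clauses and at literals respectively, that $\lambda^{|h|}z(\mathrm{last}(h))$ is a test on histories through these configurations. It catches every play through them at level $a_j<\lambda$. By Lemmas 4.2(a) and 4.3(a), the strategy wins.

*Suppose the formula is false.* Let $\sigma$ have $K$ memory states. We construct one of its plays. Store values for the existential variables, compute the universal ones by a falsifying strategy, and move from $s$ to a false clause. Then $\sigma$ chooses a false literal. If its variable is existential, flip the stored value. If the literal has a self-loop, take it $K$ times. Then return to $s$.

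If $x_j$ is universal, its value stabilizes. Exactly one of its literals recurs, and a sure condition is violated.

If $x_j$ is existential, both its literals recur. The edges of the product taken infinitely often form a strongly connected arena $C$ with $f(C)=a_j$. It contains a cycle made of self-loop moves at $\neg x_j$. Multiplying the inequalities $\theta(C)y(p)\ge4^{-j}y(p')$ along this cycle gives $\theta(C)\ge4^{-j}$. Thus $f(C)\theta(C)\ge2$, and $\sigma$ is not winning by Lemma 4.10. ∎

### A.2 Proofs from Section 4

**Proof of Lemma 4.2.** (a) Given tests $M_j$, scale them to have initial values at most 1. Then $M_j(h)\le b^{|h|}$, so $\sum_j2^{-j}M_j$ is a test. It catches whatever some $M_j$ catches. To remove a fixed prefix from the plays, use the continuation of the test after that prefix. To add a fixed prefix, keep the test constant along it. Neither operation changes $f$, and there are countably many prefixes.

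(b) A strategy in $D$ has the same plays in $H$.

(c) Let $U$ be the set of these configurations, and let $D$ consist of the edges of $H$ with both ends in $U$. By (a), a configuration of $U\cap V_0$ has all its successors in $U$, and every other configuration of $U$ has at least one. So $D$ is a $0$-trap with $V(D)=U$. A strategy covering $(D,c)$ would extend to one covering $(H,c)$, by switching to a covering strategy when the play leaves $U$.

(d) Such a play visits some $v\in V_p$ infinitely often and, from some time $t$ on, never takes some edge $e$ out of $v$. In particular $\kappa(e)<1$. Define a test that equals 1 until time $t$. Afterwards multiply it by $0$ when $e$ is taken, and by $1/(1-\kappa(e))$ when another edge out of $v$ is taken. This test is unbounded on the play. Let $Q$ be a convex combination, with positive weights, of these tests and the constant 1. ∎

**Proof of Lemma 4.3.** (a) Let $M$ be the test, and fix $\pi$, $i$ and $K>0$. Let $S$ be the set of minimal histories of $\sigma$ and $\pi$ from $v$ with $M(h)\ge K\lambda_i^{|h|}$. Every play violating $\alpha_i$ has a prefix in $S$. Since $S$ is prefix-free, $\sum_{h\in S}\kappa(h)M(h)\le M(v)$.

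The history $h$ is generated by $b^{|h|}\kappa(h)$ words of throws, each of weight $b^{-d_i|h|}$. These cylinders contain $\mathrm{Bad}_i$, and their total weight is
$$\sum_{h\in S}\lambda_i^{|h|}\kappa(h)\le M(v)/K .$$
Now let $K\to\infty$.

(b) Under the source, $M(\rho_n)/\ell(\rho_n)$ is a nonnegative supermartingale, so it is bounded with probability 1. If it is bounded and $\rho$ is $f(\rho)$-bounded with $f(\rho)>0$, then $M$ does not catch $\rho$ at level $f(\rho)$. No play of $\sigma$ has this property. ∎

**Proof of Lemma 4.4.** We use induction on the derivation, and first construct a source in $D$. The *cost* of a segment of $n$ moves is its contribution to $\ell$, divided by $\lambda^n$. Costs multiply, and a single move costs at most $b$.

Let $(y,\pi)$ be the witness. The source repeats two phases.

- *Saving.* Use $\pi$ and $\kappa_y$ until $N$ high edges have been taken.
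- *Spending.* Pursue $e$, using the source for $(D\ominus_1\{e\},\lambda)$.

Let $R=\max y/\min y$, and let $\gamma>1$ be a lower bound on the ratios of high edges. By (2), each prefix of a saving phase costs at most $R$, and a completed one costs at most $R\gamma^{-N}$. Each prefix of a spending phase costs at most $K'b^{|V|+1}$, where $K'\ge1$ comes from the induction hypothesis. Choose $N$ so that a completed pair of phases costs at most 1. Then $\ell(h)=O(\lambda^{|h|})$ uniformly in $h$.

There are three kinds of plays.

- If there are infinitely many phases, then $e\in\mathrm{Inf}(\rho)\subseteq D$. By (R1), $f(\rho)\ge\lambda_i\ge\lambda$.
- If a saving phase lasts forever, then up to a null event $\mathrm{Inf}(\rho)$ is an end component of $D_\pi$ without high edges. So $f(\rho)\ge\lambda$.
- If a spending phase lasts forever, then up to a null event the conclusion holds by induction.

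In the first two cases the play is $\lambda$-bounded, hence $f(\rho)$-bounded. Phases start at countably many histories, so the exceptional events have total probability 0.

In $H$, pursue $D$ using the source for $(H\ominus_1D,c)$, and then use the source just constructed. Player 0 cannot leave $D$, and $\lambda\le c$. Both claims follow. ∎

**Proof of Lemma 4.5.** Call $M(h)/\lambda^{|h|}$ the *capital* of a test $M$ after $h$. A *plan* from $v$ is a strategy in $D$ together with a test, such that the plays from $v$ on which the capital always stays below 1 form a $\lambda$-covered set. Let $y(v)$ be the infimum of the initial capitals of plans from $v$.

The constant test shows that $y\le1$. Adding a constant to the test preserves plans, so there is a plan from $v$ with any initial capital above $y(v)$. If the capital has stayed below 1 along a history of a plan, then the continuation is again a plan. In that case the current capital is at least the value of $y$ at the current configuration.

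*Step 1: $y\le\lambda F_D(y)$.* Take plans with tests $M_w$ from the successors $w$ of $v$. After the first move to $w$, follow the plan from $w$ with the test $\lambda M_w$. If $v\in V_0$, move to a successor minimizing $M_w(w)$. This is a plan from $v$ whose initial capital is $\lambda F_D$ applied to the numbers $M_w(w)$.

*Step 2: $y>0$.* Suppose that $Z=\{u:y(u)=0\}$ is nonempty. Let $\eta$ be the least positive value of $y$, or $1$ if there is none. From $u\in Z$, follow a plan with initial capital $\eta/(2b)$ until the capital is at least $\eta/b$. At that moment it is still below $\eta$, so the current configuration is in $Z$. Restart the procedure there.

Scale the successive tests so that they join into one. Its capital at least doubles between restarts, so it catches at level $\lambda$ all plays with infinitely many restarts. Every other play has a suffix in the $\lambda$-covered set of a plan. So Player 0 covers $(D,\lambda)$ from $u$, a contradiction.

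*Step 3: choosing $\pi$.* By Step 1, low edges leave only configurations of $V_1$, and each of these has an edge that is not low. Delete the low edges and use the probabilities $\kappa_y$. In the resulting finite stochastic game, give Player 1 the Rabin objective
$$\text{“infinitely many high edges are taken, or }f(\rho)\ge\lambda\text{.”}$$
If a memoryless $\pi$ wins it almost-surely from every configuration, then $(y,\pi)$ is a witness by Theorem 2.1(1).

Otherwise, by Theorem 2.1(2), Player 0 has a finite-memory strategy that wins the complement almost-surely from some configuration. Let $P$ be a bottom strongly connected component of its product. Player 1 can reach any end component of $P$ with positive probability and then take all its edges infinitely often. So every end component of $P$ has $f<\lambda$ and no high edge. Since $P$ is itself an end component, all its edges are tight.

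Let $Q$ be the test of Lemma 4.2(d) for $P$ with the probabilities $\kappa_y$. Choose $0<\varepsilon<\frac12$ such that all low edges have ratio below $1-2\varepsilon$. Start at a node of $P$ over a configuration $u$, and on the histories of $P$ put
$$M(h)=y(u)\,L_y(h)\,\big(1-2\varepsilon+\varepsilon Q(h)\big).$$
This is a test for $\kappa$, because $Q$ is a test for $\kappa_y$. By (2), its capital at a configuration $v$ is $y(v)(1-2\varepsilon+\varepsilon Q(h))$.

Player 0 follows her finite-memory strategy in $D$ until one of two events occurs.

- $Q$ exceeds 2. The capital then exceeds $y$ at the current configuration.
- Player 1 takes a low edge $(v,w)$. Keep $M$ unchanged on this move. The capital is then at least $(1-2\varepsilon)y(v)/\lambda>y(w)$.

In both cases she continues with a plan whose initial capital is the current capital.

On a play where neither event occurs, $Q$ is bounded. The edges taken infinitely often then form an end component of $P$, so $f(\rho)<\lambda$. The capital stays bounded away from zero, so $M$ catches the play at level $f(\rho)$.

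We have constructed a plan from $u$ with initial capital $(1-\varepsilon)y(u)<y(u)$, a contradiction. ∎

**Proof of Lemma 4.6.** We use induction on $|H|$, and assume $H\ne\emptyset$. Consider the pairs $(D,\lambda)$ where $D$ is a nonempty $0$-trap in $H$, $\lambda\in\Lambda$, $\lambda\le c$, and Player 0 covers $(D,\lambda)$ from no configuration. The pair $(H,c)$ qualifies. Choose a pair that is minimal in the componentwise order.

We claim that $f(D)\ge\lambda$. Suppose that $\lambda':=f(D)<\lambda$. By minimality and Lemma 4.2(c), Player 0 covers each $(D\ominus_0\{e\},\lambda)$ from all its configurations. For the same reason, if $\lambda'>0$, she covers $(D,\lambda')$ from every $u\in V(D)$, with a strategy $\sigma_u$ and a test $M_u$. We may assume $M_u(u)=1$.

She plays in stages $j=1,2,\dots$ and maintains a test $M^*$, initially 1. Each stage has two phases, the first of which is omitted if $\lambda'=0$.

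- From the current configuration $u$, follow $\sigma_u$. Let $M^*$ be its value at the start of the phase times $M_u$. Stop when $M^*(h)\ge j\,(\lambda')^{|h|}$ for the entire history $h$.
- Pursue each edge of $D$ in turn, using the covering strategies. Keep $M^*$ constant.

If there are infinitely many stages, then $\mathrm{Inf}(\rho)=D$, and $M^*$ catches $\rho$ at level $f(\rho)=\lambda'$.

If a first phase lasts forever, then $M_u$ does not catch the suffix at level $\lambda'$. It does catch it at level $\min(\lambda',f(\rho))$. Hence $f(\rho)<\lambda'$, and the suffix is caught at level $f(\rho)$.

If a pursuit lasts forever, the suffix lies in a $\lambda$-covered set. By Lemma 4.2(a), Player 0 covers $(D,\lambda)$. This contradiction proves the claim.

Choose $i$ and $e$ as in (R1) with $\lambda_i=f(D)$. Lemma 4.5 gives (R2). By Lemma 4.2(b), she covers neither $(D\ominus_1\{e\},\lambda)$ nor $(H\ominus_1D,c)$ from any configuration. The induction hypothesis gives (R3). ∎

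**Proof of Lemma 4.10.** (a) Apply Theorem 4.1 to the product, in which Player 0 has only one strategy.

(b) By Brouwer's theorem, the map $y\mapsto(y+F_C(y))/\|y+F_C(y)\|_1$ has a fixed point in the simplex. It satisfies $F_C(y)=\theta y$. If $(v,w)\in C$ and $y(w)>0$, then $\theta y(v)>0$, because Player 0 has no choices. Strong connectivity gives $y>0$ and $\theta>0$.

(c) Both claims are trivial if $f(C)=0$. Otherwise let $\lambda=f(C)=\lambda_i$, with $i$ and $e$ as in (R1). Every $1$-trap in $C$ is closed under all edges, so $C\ominus_1\{e\}=\emptyset$. A $\lambda$-witness would thus make $(C,b)$ refutable, contradicting Lemmas 4.4 and 4.3(b). We find a witness if either claim fails.

If $\lambda\theta>1$, let $\pi$ choose successors maximizing $y$. All edges of $C_\pi$ are then high.

If some function makes all edges tight, let $\pi$ follow shortest paths to the configuration that $e$ leaves. End components of $C_\pi$ are closed under all its edges, so they contain this configuration and have $f\ge\lambda$. ∎

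**Proof of Lemma 4.11.**

*Necessity.* Take one of the securing strategies $\sigma$, with its test $M$. Let $P$ be a bottom strongly connected component of its product with $H$, and let $D$ be the projection of $P$. Then $D$ is a nonempty $1$-trap in $H$, $f(P)=f(D)$, and the plays of $P$ are covered. We define $y>0$ on the nodes of $P$ with $\lambda F_P(y)\le y$.

- If $\lambda=0$, take $y=1$.
- If $\lambda=c>0$, let $y(p)\ge1$ be the infimum of $M(h)/c^{|h|}$ over the histories ending in $p$. The inequality follows from the definition of a test. It is strict at probabilistic nodes with an edge in $A\setminus D$, since $M(hw)\ge c^{|h|+1}$ on such an edge.
- If $\lambda=f(D)>c$, take the eigenvector from Lemma 4.10(b). The inequality is Lemma 4.10(c).

Let $z(v)$ be the minimum of $y$ over the nodes above $v$, and call the nodes attaining it *minimal*. For a minimal node $p$ above $v$,
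$$\lambda F_D(z)(v)\le\lambda F_P(y)(p)\le y(p)=z(v).$$
This gives (S1), including the strict cases.

For (S2), her strategies in $H$ restrict to the $0$-trap $H\ominus_0D$. The strategy $\sigma$, started at a node of $P$, stays in $D$ and so restricts to each $0$-trap $D\ominus_0\{e\}$. If $\lambda=c$, the required test is a continuation of $M$. Otherwise it is $\lambda^{|h|}y(p)/\min y$, where $p$ is the current node.

For (S3), suppose first that all edges of $D$ are tight. Lifting $z$ to $P$ makes all edges of $P$ tight, so $f(D)\ne\lambda$ by Lemma 4.10(c). Hence $f(D)<\lambda$.

Otherwise let $p$ be a minimal node above $v\in V(T)$. We show that $\sigma$ stays in $T$, and that moves in $T$ lead to minimal nodes. If $v\notin V_p$, an edge $(p,p')$ above $(v,w)$ satisfies
$$\lambda z(w)\le\lambda y(p')\le y(p)=z(v).$$
In particular the move of $\sigma$ is not high, so it lies in the $0$-trap $T$ of $D'$. Edges of $T$ are tight, so along them equality holds and $p'$ is minimal. If $v\in V_p$, tightness gives
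$$z(v)=\lambda\sum_w\kappa(v,w)z(w)\le\lambda\sum_{p'}\kappa(p,p')y(p')\le z(v),$$
so all successors of $p$ are minimal. Thus $\sigma$, started at minimal nodes, secures $(T,T,0)$.

*Sufficiency.* We begin with an observation. Suppose Player 0 pursues a set of edges using strategies that secure a triple $(H'',A'',c'')$ with $c''>0$. Divide the corresponding test by its initial value, and keep it constant on the at most $|V|+1$ moves for which it provides no bound. The resulting test starts at 1. For some constant $\delta>0$, it is at least $\delta\,(c'')^{|h|}$ on all $A''$-histories of the pursuit.

We now show that she secures $(D,A',\lambda)$. A *spending phase* pursues each edge of $D$ in turn, using (S2). If $\lambda=0$ or all edges are tight, she repeats spending phases forever. Otherwise she precedes each of them by a *saving phase*, which pursues the low edges $N$ times in $D'$, using the strategies for $T$. This needs only finite memory.

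A play with an infinite pursuit has a suffix in a covered set. All other plays have $f(\rho)=f(D)\le\lambda$. It remains to give a test that catches these plays at level $f(D)$ and is at least a constant times $\lambda^{|h|}$ on $A'$-histories. For $\lambda=0$ there is nothing to prove.

If all edges are tight, use $\lambda^{|h|}z(\mathrm{last}(h))$. By (S1), no probabilistic configuration of $D$ has an edge in $A'\setminus D$. By (S3), $f(D)<\lambda$, so the plays are caught.

In the remaining case, choose $\gamma>1$ with $\gamma r(e)<1$ for all low edges $e$. In a saving phase starting at $u$, use
$$M(h)=\lambda^{|h|}\,\gamma^{\mathrm{low}(h)}\,z(\mathrm{last}(h))/z(u),$$
where $\mathrm{low}(h)$ counts low edges. This is a test on $D'$. At a probabilistic configuration of ratio $r<1$, we can in addition give the value $(1-\gamma r)M(h)$ to every edge outside $D$. By (S1), this deals with all probabilistic edges of $A'\setminus D$.

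Let $R=\max z/\min z$. During a saving phase, $M(h)/\lambda^{|h|}$ is at least $1/R$, and at its end it is at least $\gamma^N/R$. In spending phases use the observation, with a common constant $\delta\le1$, and scale the successive tests so that they join. Choose $N$ with $\gamma^N\delta^{|D|}/R\ge2$. Then $M(h)/\lambda^{|h|}$ is bounded away from zero on $A'$-histories, and it at least doubles over each pair of phases. After scaling, this test is as required.

It follows that she secures $(D,A,c)$. This is immediate if $\lambda=c$ or $c=0$. If $\lambda>c>0$, multiply the test by $(c/\lambda)^{|h|}$. At each probabilistic configuration this frees the fraction $1-c/\lambda$ of its value, which we give to the edges outside $D$.

Finally, in $H$ she pursues $D$ using the strategies for $(H\ominus_0D,A,c)$, and then plays as above in the $1$-trap $D$. Lemma 4.2(a) and the observation show that this secures $(H,A,c)$. ∎

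**Proof of Lemma 4.13.** We use induction on $|H|$ and verify the conditions of Lemma 4.11. Uniformity passes to continuations, since a source can force any history and $g$ does not depend on finite prefixes. It also passes to restrictions to $0$-traps.

Take a $c$-uniform strategy, with constant $\eta$. Replace it by a continuation for which the set $D$ of edges that can still occur is minimal. Then $D$ is a nonempty $1$-trap in $H$, and after every history a source can force every edge of $D$. Let $\lambda=\max(c,f(D))$. If $\lambda=0$, the next two steps are trivial, so assume $\lambda>0$.

*Step 1: she has $\lambda$-uniform strategies in $D$.* Fix $1<\eta'<\eta$. We claim that some continuation satisfies $g\ge\eta'\lambda$ with probability 1 under every source.

Suppose not. Then after every history, some source gives the event $g<\eta'\lambda$ positive probability. By Lévy's zero-one law, this event has conditional probability above $\frac12$ after some extension of the history. Force that extension and then follow this source. For a sufficiently long finite horizon, with probability at least $\frac12$, there is a new time $n$ within the horizon at which the entire history satisfies $\ell(\rho_n)<(\eta'\lambda)^n$. At the end of the horizon, force all edges of $D$, and repeat.

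Under the resulting source, with probability 1, $\mathrm{Inf}(\rho)=D$ and $g\le\eta'\lambda<\eta\max(c,f(\rho))$. This contradicts uniformity and proves the claim.

The continuation so found is $\lambda$-uniform, and it can reach every configuration of $D$. So she has $\lambda$-uniform strategies in $D$ from all of them.

*Step 2: some $z>0$ satisfies $\lambda F_D(z)<z$ everywhere.* For $\varepsilon>0$, Brouwer's theorem gives $z_\varepsilon$ in the simplex with
$$F_D(z_\varepsilon)+\varepsilon\mathbf 1=\theta_\varepsilon z_\varepsilon .$$
In particular $z_\varepsilon>0$. If $\lambda\theta_\varepsilon\le1$ for some $\varepsilon$, take $z=z_\varepsilon$.

Otherwise let $y$ be a limit point of the $z_\varepsilon$ as $\varepsilon\to0$. Then $y\ne0$ and $\lambda F_D(y)\ge y$. The edges of $D$ inside the support of $y$ therefore form a nonempty $0$-trap. In it, consider the source that uses $\kappa_y$ and chooses successors maximizing $y$. No low edge is ever taken, so $g\le\lambda$ by (2). This contradicts Step 1.

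Step 2 gives (S1) for any $A'$. It also shows that each configuration of Player 0 has a low edge, and that all edges at other configurations are low. Hence $T=\emptyset$, and (S3) holds. Finally, (S2) follows by induction, from the assumption of the lemma for $H\ominus_0D$ and from Step 1 for each $D\ominus_0\{e\}$. ∎
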